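# Count Patterns, Not Neurons: Optimal Additive Statistics for Federated Neural Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated neural bandits, $N$ agents explore together for $T$ iterations by adding up the Gram matrices of their neural tangent features. These matrices are large, so Dai et al. (2023) propose to send only their diagonals. This paper determines how far the messages can be shortened. With one hidden layer, we show that the diagonal can cause linear regret at every width and every tuning. We then introduce the *federated pattern-upper confidence bound* (FP-UCB) algorithm, whose agents add up only the visit counts and reward sums of ReLU activation patterns. Each agent communicates $\widetilde O(\widetilde d)$ bits over the entire run, where $\widetilde d$ is the effective dimension, and for long horizons the regret is $\widetilde O(\sqrt{\widetilde dTN})$. Both bounds are optimal up to logarithmic factors: with fewer than a constant times $\widetilde d$ broadcast bits, collaboration gives no worst-case gain. The analysis rests on a structural result. In every input dimension, the effective dimension of the ReLU tangent kernel equals the facility location cost of the contexts, up to logarithmic factors.

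## 1 Introduction

In a stochastic contextual bandit, an agent repeatedly picks one of $K$ context vectors and sees a noisy reward for that choice. Neural contextual bandit algorithms (Zhou et al., 2020; Zhang et al., 2021) predict the reward with a ReLU network and measure uncertainty with the Gram matrix of its gradients. Their regret is bounded through the effective dimension $\widetilde d$ of the neural tangent kernel (NTK).

Dai et al. (2023) extended this approach to $N$ agents who share a reward function. In their FN-UCB algorithm, the agents upload *additive statistics*, that is, sums over their observations, which a server adds and broadcasts. FN-UCB has regret $\widetilde O(\widetilde d\sqrt{TN}+\widetilde d_{\max}N\sqrt T)$, where $\widetilde d_{\max}$ is the largest effective dimension of one agent. It uses $\widetilde O(\widetilde d\sqrt N)$ communication rounds.

Each round, however, carries $p_0\times p_0$ matrices, and the analysis needs the number $p_0$ of network parameters to be a large polynomial in $T$, $K$ and $N$. For practical use, Dai et al. keep only the diagonals, a step that their theorems do not cover. **Is the diagonal enough, and if not, how many additive statistics are needed?**

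With one hidden layer, a diagonal entry is a weighted count of how often one neuron has fired. An untried context looks familiar whenever each of its active neurons has fired elsewhere, and we turn this into linear regret (Theorem 5). Our remedy is to count *activation patterns*, which record the joint state of a group of neurons. There are exponentially many patterns, so the main challenge is to bound how many of them matter. We bound this number by the effective dimension, with no dependence on the input dimension (Theorem 1).

This leads to FP-UCB (Sec. 3), to bounds on its regret and communication (Theorems 2 and 3), and to matching lower bounds (Theorem 4). The table omits logarithmic factors and assumes $T\ge N\widetilde d_{\max}$. In it, $\gamma$ is the maximum information gain of the kernel.

| Algorithm | Regret | Communication per agent |
|---|---|---|
| FN-UCB | $\widetilde d\sqrt{TN}+\widetilde d_{\max}N\sqrt T$ | $\widetilde d\sqrt N$ rounds of $p_0\times p_0$ matrices |
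| Diagonalized FN-UCB (Theorem 5) | can be $\Omega(TN)$ | at least $p_0$ numbers per round |
| Li et al. (2022) | $\gamma\sqrt{TN}$ | $N\gamma^3$ numbers in total |
| FP-UCB | $\sqrt{\widetilde dTN}$ | $\widetilde d$ bits in total |

## 2 Background and Problem Setting

In iteration $t\in[T]$, each agent $i\in[N]$ receives a list $\mathcal X_{t,i}$ of $K\ge2$ unit vectors in $\mathbb R^d$. It pulls some $x_{t,i}\in\mathcal X_{t,i}$ and observes $y_{t,i}=h(x_{t,i})+\epsilon_{t,i}$, where the noises are independent and $R$-sub-Gaussian. The regret is $R_T=\sum_{t,i}r_{t,i}$, where $r_{t,i}=\max_{x\in\mathcal X_{t,i}}h(x)-h(x_{t,i})$. The $n=TKN$ contexts are arbitrary but fixed in advance, and we count them with multiplicity.

The agents share a random seed. Between iterations they may upload to a server, and they hear from it only through broadcasts. The *broadcast length* of a run is the number of bits in a prefix-free encoding of all broadcasts and their time stamps.

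Let $\mathbf H$ be the depth-$L$ ReLU NTK matrix of all contexts, with $L\ge2$, and let $\mathbf H_i$ be that of agent $i$'s contexts (App. B). Fix $\lambda\in[1,3]$, a range that contains the choice $1+2/T$ of Dai et al. Define
$$\Gamma=\log\det(I+\mathbf H/\lambda),\qquad \widetilde d=\Gamma/\log(1+n/\lambda).$$
Define $\Gamma_i$ and $\widetilde d_i$ likewise from $\mathbf H_i$ and $TK$, and let $\widetilde d_{\max}=\max_i\widetilde d_i$. The letters $c$ and $C$ denote positive constants that depend only on $L$.

**Assumption 1.** All received contexts $x,x'$ satisfy $|h(x)|\le1$ and $|h(x)-h(x')|\le G\sqrt{\angle(x,x')}$.

Dai et al. assume that $|h|\le1$, that $\mathbf H\succ0$, and that the vector $\mathbf h$ of mean rewards satisfies $2\mathbf h^\top\mathbf H^{-1}\mathbf h\le B^2$. The last condition is equivalent to
$$2\mathbf h\mathbf h^\top\preceq B^2\mathbf H,\tag{1}$$
which also makes sense for singular $\mathbf H$. Their assumptions imply Assumption 1 with $G=BL$ (Lemma 1). The notation $O$ and $\widetilde O$ treats $L$, $G$ and $R$ as constants.

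We also recall FN-UCB. Let $f(x;\theta)$ be a network of width $m$ with shared initialization $\theta_0$, and let $\varphi(x)=\nabla_\theta f(x;\theta_0)/\sqrt m$. Each agent maximizes
$$(1-\alpha)\Big[\langle\varphi(x),V^{-1}b\rangle+\nu_a\|\varphi(x)\|_{V^{-1}}\Big]+\alpha\Big[f(x;\bar\theta)+\frac{\nu_b}N\sum_{j=1}^N\|\varphi(x)\|_{V_j^{-1}}\Big].\tag{2}$$
Here $V=\lambda'I+\sum\varphi\varphi^\top$ and $b=\sum y\varphi$ are sums over the pooled observations, and $V_j$ is the analogue of $V$ for agent $j$. The vector $\bar\theta$ averages the agents' networks. Each is trained from $\theta_0$ by gradient descent on the local squared loss plus a multiple of $\|\theta-\theta_0\|^2$. *Diagonalized* FN-UCB replaces $V$ and every $V_j$ by its diagonal.

## 3 Federated Pattern-Upper Confidence Bound (FP-UCB)

### 3.1 Overview of the FP-UCB Algorithm

Let $\Lambda=\lfloor\log_2n\rfloor+1$. The seed supplies independent standard Gaussian vectors $w_1,\dots,w_{2^\Lambda}$, which act as the first layer of a random network. For each level $\ell\in\{0,\dots,\Lambda\}$, the *cell* of $x$ is its activation pattern on the first $2^\ell$ neurons:
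$$c_\ell(x)=\big(\operatorname{sign}\langle w_1,x\rangle,\dots,\operatorname{sign}\langle w_{2^\ell},x\rangle\big).$$
Every cell starts *open*. It becomes *closed* when the agents agree on an estimate $\widehat\mu_c$ of its reward. The *level* $\ell(x)$ of a context is the smallest $\ell$ for which $c_\ell(x)$ is open. Closing a level-$\ell$ cell takes at least $2^\ell$ pulls, so cells of level $\Lambda$ never close and $\ell(x)$ is always defined.

**Algorithm 1: FP-UCB (Agent $i$).** In each iteration $t$:

1. Pull $x_{t,i}\in\arg\max_{x\in\mathcal X_{t,i}}\mathrm{UCB}(x)$ and observe $y_{t,i}$.
2. Let $\ell=\ell(x_{t,i})$ and $c=c_\ell(x_{t,i})$. *Record* the pull in $c$ by adding $(1,y_{t,i})$ to the local (count, sum) pair of $c$.
3. With probability $2^{-\ell}$, send the name of $c$ to the server.
4. For each name that the server broadcasts, upload the local pair of that cell and receive the totals. If the cell has level $\ell'$ and total count at least $2^{\ell'}$, close it and set its estimate to the total sum divided by the total count.

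**Algorithm 2: Central Server.** After each iteration, perform one *exchange* for each distinct name received: broadcast the name, add the $N$ uploaded pairs, and broadcast the two totals.

Local pairs start at $(0,0)$ and are never reset. The algorithm does not need to know $\widetilde d$.

### 3.2 The Upper Confidence Bound

For $\delta\in(0,1)$, let $\iota=\log(10n^4/\delta)$ and $\beta=1+G\sqrt{\pi\iota}+R\sqrt{2\iota}$. If $\ell(x)=0$, set $\mathrm{UCB}(x)=1$. Otherwise, with $\ell=\ell(x)$, set
$$\mathrm{UCB}(x)=\widehat\mu_{c_{\ell-1}(x)}+\beta\,2^{-(\ell-1)/2}.$$
The received contexts in a level-$\ell$ cell are within angle about $2^{-\ell}$ of each other. Their rewards therefore differ by about $2^{-\ell/2}$, which matches the noise in an average of $2^\ell$ observations.

### 3.3 Communication Cost

The name of a cell consists of its level and a $\lceil2\iota\rceil$-bit shared pairwise independent hash of its pattern. Before uploading a sum, an agent clips it to $[-\beta T,\beta T]$ and rounds it to the nearest multiple of $1/N$. In one exchange, each agent thus sends and receives $O(\log(n/\delta))$ bits, time stamp included. No context, feature vector or network parameter is transmitted.

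## 4 Theoretical Analysis

### 4.1 Theoretical Results

**Effective Dimension.** Let $n_c$ be the number of received contexts in cell $c$. Define
$$Z_\ell=\sum_{c\text{ of level }\ell}\min\{1,n_c/2^\ell\},\qquad F=\min_S\Big\{|S|+\sum_x\min_{s\in S}\angle(x,s)\Big\},$$
where $x$ ranges over the $n$ contexts and $S$ over nonempty finite sets of unit vectors. The quantity $Z_\ell$ counts patterns and discounts the rare ones. The quantity $F$ is the *facility location cost* of the contexts.

**Theorem 1.** *For any $n$ unit vectors in any dimension:*

*(a) $\mathbb EZ_\ell\le C\,\Gamma$ at every level $\ell$;*

*(b) $cF/\log^3(2n)\le\widetilde d\le CF$.*

Part (b) says that the effective dimension is small exactly when the contexts form a few tight clusters. For example, the bound of Dai et al. is below the trivial bound $2TN$ only if $F=\widetilde O(\sqrt{TN})$. In fixed dimension, a net of the sphere gives $F=O(n^{(d-1)/d})$, in agreement with the known information gain of the NTK (Kassraie & Krause, 2022).

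The theorem uses the kink of the ReLU. Under the linear kernel, $n$ equally spaced points on a circle have effective dimension $O(1)$, although $F$ is of order $\sqrt n$.

**Regret Upper Bound.**

**Theorem 2.** *Under Assumption 1, FP-UCB with $\delta=1/n$ satisfies*
$$\mathbb ER_T\le C\beta\Big(\sqrt{\Gamma TN}+\sum_{i=1}^N\sqrt{\Gamma_i\min\{\Gamma,T\}}\Big)=\widetilde O\Big(\sqrt{\widetilde dTN}+N\sqrt{\widetilde d_{\max}\min\{\widetilde d,T\}}\Big).$$
*Each agent $i$ also satisfies $\mathbb E\sum_tr_{t,i}\le C\beta\sqrt{\Gamma_iT}=\widetilde O(\sqrt{\widetilde d_iT})$.*

When $T\ge N\widetilde d_{\max}$, the regret is $\widetilde O(\sqrt{\widetilde dTN})$. Compared with FN-UCB, the first term shrinks by a factor $\sqrt{\widetilde d}$ and the term $\widetilde d_{\max}N\sqrt T$ disappears. The reward function need not belong to the function space of the NTK.

**Communication Complexity.**

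**Theorem 3.** *With $\delta=1/n$, the expected number of exchanges is at most $C\,\Gamma\log n$. Over the whole run, each agent sends and receives $O(\widetilde d\log^3n)$ bits in expectation.*

App. D.4 gives high-probability versions of the total regret and communication bounds.

**Lower Bounds.** Let $\mathcal I(D,D_0)$ be the class of instances with $K=2$ and $G=R=1$ that satisfy Assumption 1, $\widetilde d\le CD$ and $\widetilde d_{\max}\le CD_0$, for a sufficiently large $C$.

**Theorem 4.** *Let $D_0\in[T]$ and $D=qD_0$ with $q\in[N]$.*

*(a) Every protocol has $\mathbb ER_T\ge c\big(\sqrt{DTN}+N\sqrt{D_0\min\{D,T\}}\big)$ on some instance in $\mathcal I(D,D_0)$.*

*(b) Suppose a protocol has expected broadcast length at most $D/32$ on every instance in $\mathcal I(D,D_0)$. Then $\mathbb ER_T\ge cN\sqrt{D_0T}$ on one of them, even if uploads are unlimited.*

*If $T\ge DD_0$, then the bound $c\sqrt{DTN}$ and part (b) hold already on instances that meet the assumptions of Dai et al. with $B\le C$.*

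Agents who each run FP-UCB alone have total regret $\widetilde O(N\sqrt{D_0T})$. The value of communication is therefore all or nothing, up to logarithmic factors. Below order $D$ bits it is worthless in the worst case, and $\widetilde O(D)$ bits are as good as unlimited communication.

### 4.2 Proof Sketch

For Theorem 1, consider the $0/1$ matrix that marks pairs of contexts with equal or opposite patterns on $s=2^\ell$ neurons. It is block diagonal, so its log-determinant controls $Z_\ell$. Its expectation is a power series in the inner product, and we show that each coefficient is at most $Cs$ times the corresponding coefficient of the NTK. The Schur product theorem turns this into a matrix inequality in every dimension, and concavity of $\log\det$ finishes the proof (App. C).

For Theorems 2 and 3, a pull at level $\ell$ costs $\widetilde O(2^{-\ell/2})$ regret. A cell closes after about $2^\ell$ pulls and $O(1)$ exchanges. Level $\ell$ thus accounts for about $2^\ell Z_\ell$ pulls and $Z_\ell$ exchanges, apart from simultaneous pulls just before a cell closes (App. D).

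For Theorem 4, we hide $D$ independent signs in the rewards. A short broadcast leaves most of them unknown to the agents who need them (App. E).

## 5 An Example Where Diagonalization Fails

Take four contexts in $\mathbb R^3$ and a quadratic reward:
$$x^\star=e_1,\qquad z=e_3,\qquad x^\pm=(e_1\pm e_2)/\sqrt2,\qquad h(x)=x_1^2-x_2^2.$$
Each context is given to the network as $(x,x)/\sqrt2$, as Dai et al. require. There is no noise. The reward is $1$ at $x^\star$ and $0$ at the other three contexts.

Let $T=35s$. Every agent is offered two copies of $x^+$ for $17s$ iterations, then two copies of $x^-$ for $17s$ iterations, and finally $\{x^\star,z\}$ for $s$ iterations. This instance has $\widetilde d=O(1)$ and satisfies (1) with $B=O(1)$. Because contexts repeat, positive definiteness holds for the NTK matrix of the four distinct contexts rather than for $\mathbf H$.

**Theorem 5.** *Let $L=2$, and fix any $N\ge1$, any even width $m$ and any $\lambda'>0$. Run diagonalized FN-UCB with communication after every iteration. With probability at least $1/250$ over $\theta_0$, no agent ever pulls $x^\star$, so $R_T=TN/35$. This holds simultaneously for all $\nu_a,\nu_b>0$ and $\alpha\in[0,1]$, even if they change over time.*

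Every neuron that fires on $x^\star$ also fires on $x^+$ or $x^-$. The diagonal can therefore rate the untried arm $x^\star$ as better known than $z$, even while $z$ is pulled again and again. The proof is in App. F. On the same instance, FP-UCB has regret $\widetilde O(\sqrt{TN}+N)$.

## 6 Conclusion

The diagonal of the tangent Gram matrix does not support exploration in federated neural bandits. Counts and reward sums of activation patterns do, and $\widetilde O(\widetilde d)$ bits of them give the optimal regret in terms of the effective dimensions.

These results concern guarantees stated through $\widetilde d$. When the contexts are all far apart, every such guarantee is vacuous, yet a trained network may still generalize where FP-UCB does not. Like FN-UCB, our algorithm has no formal privacy guarantee.

## Appendix A: Related Works

**Federated Bandits.** Wang et al. (2020) and Fan et al. (2023) exchange Gram matrices in linear bandits, and Yang et al. (2026) sketch them. For kernels with arbitrary contexts, Li et al. (2022) transmit a dictionary of raw contexts and statistics embedded on it. Pavlovic et al. (2024) obtain order-optimal regret with little communication when all agents choose from one fixed domain.

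Amani et al. (2023) settle the communication cost of linear bandits with i.i.d. contexts from a known distribution. Our proof of Theorem 4(b) adapts their information argument to broadcasts and to agents with different contexts. Random triggers like that of Algorithm 1 come from distributed counting (Cormode et al., 2008).

**Neural and Kernel Bandits.** The centralized rate $\sqrt{\widetilde dT}$ is due to Valko et al. (2013). Deb et al. (2024) show that the regret bounds of Neural UCB can be linear in $T$. Riquelme et al. (2018) observe empirically that diagonal covariances can harm Thompson sampling. The refinement of cells in FP-UCB follows zooming algorithms (Kleinberg et al., 2008; Slivkins, 2014), and Shekhar & Javidi (2020) exploit Hölder regularity in kernel bandits of fixed dimension.

**Hashing and Clustering.** Sign patterns are the hash functions of Charikar (2002), and Tang et al. (2017) count them as an exploration heuristic. Random partitions represent kernels in Rahimi & Recht (2007). Chen & Xu (2021) compare the NTK with the Laplace kernel through power series coefficients. Our Lemma 2 is a comparison of this kind that is uniform over all scales. Estimating facility location cost from local counts goes back to Indyk (2004) and Bădoiu et al. (2005). To our knowledge, the connection of these counts to the effective dimension is new.

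## Appendix B: More Background

For $u\in[-1,1]$, the arc-cosine kernels (Cho & Saul, 2009) are
$$\kappa_0(u)=1-\frac{\arccos u}\pi=\sum_{j\ge0}p_ju^j,\qquad\kappa_1(u)=\frac1\pi+\int_0^u\kappa_0.$$
Both have nonnegative coefficients that sum to $1$. The constant coefficient of $\kappa_0$ is $1/2$, and its other even coefficients vanish. For odd $j=2k+1$ we have $jp_j=\pi^{-1}4^{-k}\binom{2k}k$, so
$$cj^{-3/2}\le p_j\le Cj^{-3/2}\qquad(j\text{ odd}).\tag{3}$$

For unit contexts, the NTK of Dai et al. is $\mathbf H_{x,x'}=\Theta(\langle x,x'\rangle)$, where $\Sigma_1=\widetilde\Theta_1=u$ and
$$\Sigma_{l+1}=\kappa_1(\Sigma_l),\qquad\widetilde\Theta_{l+1}=\widetilde\Theta_l\,\kappa_0(\Sigma_l)+\Sigma_{l+1},\qquad\Theta=(\widetilde\Theta_L+\Sigma_L)/2.$$
In particular, $\widetilde\Theta_l(1)=l$ and $\Theta(1)=(L+1)/2$. It follows that $\Gamma,\Gamma_i\ge c$.

**Lemma 1.**

*(a) We have $\Theta(u)=\sum_ja_ju^j$ with all $a_j\ge0$. Moreover, $a_0,a_1\ge c$, and $a_j\ge cj^{-3/2}$ for even $j\ge2$.*

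*(b) For $\vartheta\in[0,\pi]$, we have $\Theta(1)-\Theta(\cos\vartheta)\le L^2\vartheta$.*

*(c) Condition (1) implies $|h(x)-h(x')|\le BL\sqrt{\angle(x,x')}$ for received contexts.*

*Proof.* (a) Sums, products and compositions preserve nonnegative coefficients. The constant coefficient of $\kappa_0(\Sigma_l)$ is at least $1/2$, so $\widetilde\Theta_{l+1}\ge\widetilde\Theta_l/2$ coefficientwise. Hence $\Theta\ge2^{1-L}(u\kappa_0+\kappa_1)$ coefficientwise, and (3) gives the claim.

(b) Since $\kappa_1(1)=1$ and $\kappa_1'\le1$, we have $\kappa_1(u)\ge u$. At $u=\cos\vartheta$ this gives $\Sigma_l\ge\cos\vartheta$, so both $1-\Sigma_l$ and $1-\kappa_0(\Sigma_l)$ are at most $\vartheta$. The numbers $E_l=l-\widetilde\Theta_l\ge0$ satisfy $E_1\le\vartheta$ and
$$E_{l+1}=E_l\,\kappa_0(\Sigma_l)+l\big(1-\kappa_0(\Sigma_l)\big)+1-\Sigma_{l+1}\le E_l+(l+1)\vartheta.$$
Thus $E_L\le L^2\vartheta$, which proves (b).

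(c) Evaluate (1) on the difference of the coordinate vectors of $x$ and $x'$, and apply (b). ∎

## Appendix C: Proof of the Effective Dimension Bounds (Theorem 1)

### C.1 Coefficients of the Collision Probability

**Lemma 2.** *Write $\kappa_0(u)^s=\sum_jq_{s,j}u^j$. Then $q_{s,j}\le Csj^{-3/2}$ for all integers $s,j\ge1$.*

*Proof.* **Step 1: $jq_{s,j}\le C$.** For $0<|t|\le\pi$,
$$1-|\kappa_0(e^{\mathrm it})|^2=\sum_{j,j'}p_jp_{j'}\big(1-\cos((j-j')t)\big)\ge\sum_{j\ge1}p_j(1-\cos jt),$$
where we kept only the terms with $j=0$ or $j'=0$. For $j\le\pi/|t|$ we have $1-\cos jt\ge2j^2t^2/\pi^2$. By (3), the right side is at least
$$ct^2\sum_{\text{odd }j\le\pi/|t|}\sqrt j\ \ge\ c\sqrt{|t|}.$$
Therefore $|\kappa_0(e^{\mathrm it})|\le e^{-c\sqrt{|t|}}$.

The number $jq_{s,j}$ is a coefficient of $s\kappa_0^{s-1}\kappa_0'$, and $\kappa_0'(u)=\pi^{-1}(1-u^2)^{-1/2}$. For $\rho\in[1/2,1)$ we have $|\kappa_0'(\rho e^{\mathrm it})|\le C|\sin t|^{-1/2}$, which is integrable. Apply Cauchy's formula on $|u|=\rho$ and let $\rho\uparrow1$. Dominated convergence gives
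$$jq_{s,j}\le C\int_0^\pi\frac{s\,e^{-c(s-1)\sqrt t}}{\sqrt{\sin t}}\,dt\le C\int_0^\infty\frac{s\,e^{-cs\sqrt t}}{\sqrt t}\,dt+Cse^{-cs}\le C.$$

**Step 2: the bound $Csj^{-3/2}$.** Comparing coefficients in $(\kappa_0^s)'=s\kappa_0^{s-1}\kappa_0'$ gives
$$jq_{s,j}=s\sum_{k=1}^jkp_k\,q_{s-1,j-k},$$
and $kp_k\le Ck^{-1/2}$ by (3). The terms with $k>j/2$ sum to at most $Cj^{-1/2}$, because the coefficients of $\kappa_0^{s-1}$ sum to $1$. For $k\le j/2$, Step 1 gives $q_{s-1,j-k}\le C/j$; for $s=1$ this coefficient is zero. These terms sum to at most $(C/j)\sum_{k\le j}k^{-1/2}\le Cj^{-1/2}$. ∎

### C.2 Proof of Part (a)

Let $s=2^\ell$. Define the $n\times n$ matrix $P$ by $P_{x,x'}=1$ if $c_\ell(x)=\pm c_\ell(x')$, and $P_{x,x'}=0$ otherwise. One Gaussian vector gives $x$ and $x'$ the same sign with probability $\kappa_0(u)$, where $u=\langle x,x'\rangle$. Hence
$$\mathbb EP_{x,x'}=\kappa_0(u)^s+\kappa_0(-u)^s=2\sum_{j\text{ even}}q_{s,j}u^j.$$
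By Lemmas 1(a) and 2, and since $q_{s,0}\le1$, each coefficient of this series is at most $Csa_j$. Each matrix $(\langle x,x'\rangle^j)_{x,x'}$ is positive semidefinite by the Schur product theorem. Therefore
$$\mathbb EP/s\preceq C\,\mathbf H/\lambda.$$

The matrix $P$ has one all-ones block for each pair $\{c,-c\}$. Using $\min\{1,y\}\le\log_2(1+y)$,
$$Z_\ell\le\frac2{\log2}\sum_{\{c,-c\}}\log\Big(1+\frac{n_c+n_{-c}}s\Big)=\frac2{\log2}\log\det(I+P/s).$$
Now $\log\det$ is concave and monotone, and $\log(1+Cy)\le C\log(1+y)$ for $C\ge1$. So
$$\mathbb E\log\det(I+P/s)\le\log\det(I+C\,\mathbf H/\lambda)\le C\,\Gamma.\qquad∎$$

### C.3 Proof of Part (b)

**Lemma 3.** *Let $\iota>0$. With probability at least $1-2n^3e^{-\iota}$, at every level $\ell\le\Lambda$, any two contexts in the same cell are within angle $\pi\iota2^{-\ell}$.*

*Proof.* Two contexts at angle $\vartheta>\pi\iota2^{-\ell}$ share a cell with probability $(1-\vartheta/\pi)^{2^\ell}\le e^{-\iota}$. There are at most $n^2$ pairs and $\Lambda+1\le2n$ levels. ∎

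**Upper bound on $F$.** Take $\iota=\log(4n^3)$, so that the event of Lemma 3 has probability at least $1/2$. Call a level-$\ell$ cell *heavy* if $n_c\ge2^\ell$. Let $S$ contain one context from each heavy cell. Then $|S|\le\sum_\ell Z_\ell$.

Every context lies in a heavy cell at level $0$, and no cell of level $\Lambda$ is heavy. A context whose deepest heavy cell has level $\ell$ lies in a non-heavy cell of level $\ell+1$, so there are at most $2^{\ell+1}Z_{\ell+1}$ such contexts. On the event of Lemma 3, each is within angle $\pi\iota2^{-\ell}$ of $S$. Hence $F\le(1+2\pi\iota)\sum_\ell Z_\ell$ on that event. Taking expectations and using part (a) gives $F\le C\,\Gamma\log^2(2n)$.

**Upper bound on $\Gamma$.** Let $\psi$ be a feature map of the NTK, let $S$ attain $F$, and let $s_x\in S$ be nearest to $x$. Let $\mathbf H'$ be the Gram matrix of the vectors $\psi(s_x)$, and $\mathbf H''$ that of the vectors $\psi(x)-\psi(s_x)$. Then $\mathbf H\preceq2\mathbf H'+2\mathbf H''$.

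The matrix $\mathbf H'$ has rank at most $|S|$ and trace at most $nL$. By Lemma 1(b), $\operatorname{tr}\mathbf H''\le2L^2\sum_x\angle(x,s_x)$. Therefore
$$\Gamma\le\log\det(I+2\mathbf H')+2\operatorname{tr}\mathbf H''\le CF\log(2n).$$
Since $\log(1+n/\lambda)$ is within constant factors of $\log(2n)$, part (b) follows. ∎

## Appendix D: Proofs of the Regret and Communication Bounds (Theorems 2 and 3)

We order pulls by iteration and then by agent. A cell is *occupied* if it contains a received context. There are at most $2n^2$ occupied cells.

### D.1 Validity of the Upper Confidence Bound

**Lemma 4.** *With probability at least $1-\delta$, the occupied cells have distinct names, and at all times every received context satisfies*
$$h(x)\le\mathrm{UCB}(x)\le h(x)+3\beta\,2^{-\ell(x)/2}.$$

*Proof.* We exclude four events.

1. Two occupied cells share a name. This has probability at most $2n^4e^{-\iota}$.
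2. The conclusion of Lemma 3 fails. This has probability at most $2n^3e^{-\iota}$.
3. Some $|\epsilon_{t,i}|$ exceeds $R\sqrt{2\iota}$. This has probability at most $2ne^{-\iota}$.
4. For some occupied cell and some $j\le n$, the noises of the first $j$ pulls recorded in it sum to more than $R\sqrt{2j\iota}$ in absolute value.

For the last event, condition on the seed. Whether a pull is recorded in a given cell is decided before its noise is drawn. The Azuma–Hoeffding inequality for sub-Gaussian increments gives probability at most $2e^{-\iota}$ for each cell and each $j$, hence $4n^3e^{-\iota}$ in total. The four probabilities sum to at most $10n^4e^{-\iota}=\delta$.

Outside these events, no sum is clipped, and rounding changes a total by at most $1/2$. A closed cell $c$ of level $\ell$ averages at least $2^\ell$ rewards. So every received context $x$ in $c$ satisfies
$$|\widehat\mu_c-h(x)|\le G\sqrt{\pi\iota2^{-\ell}}+R\sqrt{2\iota2^{-\ell}}+2^{-\ell-1}\le\beta2^{-\ell/2}.$$
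If $\ell(x)\ge1$, apply this at level $\ell(x)-1$ and use $2\sqrt2\le3$. If $\ell(x)=0$, use $|h|\le1\le\beta$. ∎

On the event of Lemma 4, a pull recorded at level $\ell$ has regret at most $\mathrm{UCB}(x_{t,i})-h(x_{t,i})\le3\beta2^{-\ell/2}$.

### D.2 Regret Upper Bound

For each level-$\ell$ cell $c$, draw independent Bernoulli$(2^{-\ell})$ coins $\omega_{c,1},\omega_{c,2},\dots$ in advance. Let the $j$th pull recorded in $c$ use $\omega_{c,j}$ in step 3. This does not change the law of the algorithm. Define
$$\tau_c=\min\{j\ge2^\ell:\omega_{c,j}=1\},\qquad\text{so that}\qquad\mathbb E\tau_c<2^{\ell+1}.$$
Let $n_{c,i}$ and $Z_{\ell,i}$ be the analogues of $n_c$ and $Z_\ell$ for agent $i$'s contexts. With sums over the cells of level $\ell$, put
$$X_\ell=\sum_c\min\{n_c,\tau_c\},\qquad X_{\ell,i}=\sum_c\min\{n_{c,i},\tau_c\}.$$
Averaging first over the coins and then applying Theorem 1(a) gives
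$$\mathbb EX_\ell\le2^{\ell+1}\mathbb EZ_\ell\le C2^\ell\Gamma,\qquad\mathbb EX_{\ell,i}\le2^{\ell+1}\mathbb EZ_{\ell,i}\le C2^\ell\Gamma_i.\tag{4}$$

Now work on the event of Lemma 4. A cell $c$ is closed, at the latest, after the iteration that contains its $\tau_c$th pull. Call its pulls after the $\tau_c$th *late*. Each agent pulls once per iteration, so the following hold at level $\ell$.

- At most $X_\ell$ pulls are not late.
- Agent $i$ makes at most $\min\{n_{c,i},\tau_c\}$ pulls in $c$, hence at most $X_{\ell,i}$ in all.
- Agent $i$ makes at most one late pull in $c$, and only if $n_c\ge2^\ell$. Hence it makes at most $Z_\ell$ late pulls.

Therefore $R_T\le3\beta\Phi$, where
$$\Phi=\sum_\ell2^{-\ell/2}\Big(\min\{X_\ell,TN\}+\sum_i\min\{X_{\ell,i},Z_\ell,T\}\Big).$$
For $a,b>0$, summing two geometric series gives
$$\sum_{\ell\ge0}2^{-\ell/2}\min\{2^\ell a,b\}\le7\sqrt{ab}.\tag{5}$$
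The expectation of a minimum is at most the minimum of the expectations. So (4), (5) and Theorem 1(a) yield
$$\mathbb E\Phi\le C\Big(\sqrt{\Gamma TN}+\sum_i\sqrt{\Gamma_i\min\{\Gamma,T\}}\Big).$$
In the same way, agent $i$ has regret at most $3\beta\sum_\ell2^{-\ell/2}\min\{X_{\ell,i},T\}$, whose expectation is at most $C\beta\sqrt{\Gamma_iT}$. The failure of Lemma 4 adds at most $2TN\delta\le2$ to either expectation. This proves Theorem 2. ∎

### D.3 Communication Complexity

Suppose the names are distinct. At most one exchange closes a level-$\ell$ cell $c$, and this requires $n_c\ge2^\ell$. Any other exchange for $c$ is triggered by a coin $\omega_{c,j}$ with $j<2^\ell$ and $j\le n_c$. So the number of exchanges is at most
$$\Psi=\sum_\ell\ \sum_{c\text{ of level }\ell}\Big(\mathbf 1\{n_c\ge2^\ell\}+\sum_{j\le\min\{n_c,2^\ell\}}\omega_{c,j}\Big).$$
Theorem 1(a) gives $\mathbb E\Psi\le2\sum_\ell\mathbb EZ_\ell\le C\,\Gamma\log n$.

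Names collide with probability at most $1/n$, and there are never more than $TN$ exchanges. Collisions therefore add at most $1$ to the expectation. Each exchange costs $O(\log n)$ bits per agent, which proves Theorem 3. ∎

### D.4 High-Probability Bounds

Suppose that $\widetilde d$ is known, as it is in FN-UCB. Keep $J=\lceil\log_2(2/\delta)\rceil$ independent copies of the cells, each with confidence parameter $\delta/(2J)$. Record every pull in every copy, and select arms by the minimum of the $J$ upper confidence bounds. Allow each copy at most $4C\,\Gamma\log n$ exchanges, with $C$ as in App. D.3.

Lemma 4 holds in all copies with probability at least $1-\delta/2$. The quantities $\Phi$ and $\Psi$ of a copy depend only on its own Gaussian vectors and coins. The counting arguments behind them hold whichever contexts are pulled.

By Markov's inequality, each copy independently satisfies both $\Phi\le4\mathbb E\Phi$ and $\Psi\le4\mathbb E\Psi$ with probability at least $1/2$. Such a copy is never refused an exchange, and its upper confidence bound gives $R_T\le12\beta\,\mathbb E\Phi$. So the total regret bound of Theorem 2 holds with probability at least $1-\delta$. Each agent always communicates $\widetilde O(\widetilde d)$ bits, where $\widetilde O$ now also hides powers of $\log(1/\delta)$.

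## Appendix E: Proof of the Lower Bounds (Theorem 4)

Let $e_0,\dots,e_D$ be orthonormal, and let $\sigma$ be uniform on $\{\pm1\}^D$. The noise is standard Gaussian. We draw it independently for each arm, which does not change the law of the interaction. Unless stated otherwise, an agent is offered two copies of $e_0$, whose reward is $0$. It suffices to bound the regret averaged over $\sigma$.

### E.1 The Main Instance

Let $\tau=\lfloor T/D_0\rfloor$ and $M=\lfloor N/q\rfloor$. Form $M$ teams of $q$ agents. Within each team, divide the indices $j\in[D]$ equally among the agents. The owner of $j$ is offered $\{e_j,e_0\}$ for $\tau$ iterations. For some $\Delta\le1/4$, let
$$h(x)=\Delta\sum_{j=1}^D\sigma_j\langle e_j,x\rangle.$$
Assumption 1 holds with $G=1$. There are $D+1$ distinct contexts overall and at most $D_0+1$ per agent. By Theorem 1(b), the instance lies in $\mathcal I(D,D_0)$.

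Each choice between $e_j$ and $e_0$ is a guess of $\sigma_j$, and a wrong guess costs $\Delta$. Suppose that all guesses of a team are functions of a variable $W$ with $I(\sigma;W)\le D/16$ nats. By the inequalities of Fano and Pinsker, a guess of $\sigma_j$ is wrong with probability at least $1/2-\sqrt{I(\sigma_j;W)/2}$. The signs are independent, so $\sum_jI(\sigma_j;W)\le D/16$. By Jensen's inequality, the team's regret is at least
$$D\tau\Delta\big(1/2-\sqrt{1/32}\big)\ge D\tau\Delta/4.\tag{6}$$
Let $U$ denote all the randomness of the protocol.

**Part (b).** Take $\Delta=1/(4\sqrt\tau)$. Let $Y$ list the noisy rewards of all arms offered to one team, and let $\Pi$ be the sequence of broadcasts with their time stamps. The team's guesses are functions of $W=(U,Y,\Pi)$.

The information $I(\sigma;Y)$ is at most the divergence of the law of $Y$ given $\sigma$ from pure noise, which is $D\tau\Delta^2/2=D/32$. The entropy of $\Pi$ given $U$ is at most the expected broadcast length, hence at most $D/32$. So $I(\sigma;W)\le D/16$. Summing (6) over the teams gives
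$$\mathbb ER_T\ge MD\sqrt\tau/16\ge cN\sqrt{D_0T}.$$

**First term of part (a).** Take $\Delta=1/(4\sqrt{M\tau})$, and let $Y$ list the noisy rewards of all arms of all agents. Every guess is a function of $W=(U,Y)$, and $I(\sigma;W)\le DM\tau\Delta^2/2=D/32$. Summing (6) gives
$$\mathbb ER_T\ge D\sqrt{M\tau}/16\ge\sqrt{DTN}/32.$$

### E.2 Second Term of Part (a)

Let $D'=\min\{D,T\}$ and $\rho=D_0/D'\le1$. In iteration $j\le D'$, offer every agent $\{x_j,e_0\}$, where
$$x_j=e_0\cos\rho+e_j\sin\rho,\qquad h(x_j)=\sigma_j\sqrt\rho/2.$$
Distinct contexts are at angle at least $\rho$, so Assumption 1 holds with $G=1$. The facility location cost is at most $D'+1$ overall. For one agent, the single centre $e_0$ gives cost $1+D'\rho=1+D_0$. By Theorem 1(b), the instance lies in $\mathcal I(D,D_0)$.

The sign $\sigma_j$ is independent of everything observed before iteration $j$. So the expected regret is $ND'\sqrt\rho/4=N\sqrt{D_0D'}/4$. Choosing the worse of the two instances proves part (a).

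### E.3 Meeting the Assumptions of Dai et al.

Suppose that $T\ge DD_0$. Then $\tau\ge D$, so $D\Delta^2\le1/16$ in App. E.1. Replace each of the $n$ contexts $x$ by $(x\cos(1/n),\,v\sin(1/n))$, using $n$ distinct unit vectors $v\in\mathbb R^2$, and divide $h$ by $\cos(1/n)$. The rewards are unchanged, Assumption 1 still holds, and each facility location cost grows by at most $1$.

No two contexts are now parallel. The matrix $(\langle x,x'\rangle^j)$ therefore tends to $I$ as $j\to\infty$, and Lemma 1(a) gives $\mathbf H\succ0$. The function $h$ is linear with norm at most $1$, so
$$\mathbf h\mathbf h^\top\preceq(\langle x,x'\rangle)_{x,x'}\preceq\mathbf H/a_1.$$
This is (1) with $B\le C$. Finally, the isometry $x\mapsto(x,x)/\sqrt2$ gives the required equality of the two halves of each context. ∎

## Appendix F: Proof of the Failure of Diagonalization (Theorem 5)

There are four distinct contexts, so $\widetilde d\le C$ by Theorem 1(b). Also $h(x)=\langle e_1e_1^\top-e_2e_2^\top,\,xx^\top\rangle$, so $\mathbf h\mathbf h^\top\preceq2(\langle x,x'\rangle^2)_{x,x'}\preceq2\mathbf H/a_2$. This gives (1) with $B\le C$.

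The initialization of Dai et al. draws $m/2$ pairs $(w,v)\in\mathbb R^3\times\mathbb R$ with independent centred Gaussian entries, those of $w$ having equal variance. Each pair defines two hidden neurons with output weights $v$ and $-v$, so $f(\cdot;\theta_0)=0$ on our contexts. Write $y_+=\max\{y,0\}$. Each pair contributes the following coordinates to $\varphi(x)$:

- two *output* coordinates, each with square $\langle w,x\rangle_+^2/2$;
- for each $j\in[3]$, four *hidden* coordinates, each with square $v^2x_j^2\,\mathbf 1\{\langle w,x\rangle>0\}/2$.

**Step 1: Only the exploration terms matter.** Until $x^\star$ is pulled, all rewards are zero. Then $b=0$ and gradient descent stays at $\theta_0$, so both predictions in (2) vanish. During the last $s$ iterations, each diagonalized matrix has the form
$$V_{k,\eta}=\lambda'I+k\operatorname{diag}\big(\varphi(x^+)^2+\varphi(x^-)^2+\eta\,\varphi(z)^2\big),\qquad\eta\in[0,1/17],$$
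with entrywise squares. Here $k=17sN$ for $V$, and $k=17s$ for every $V_j$. Define
$$g_k(\eta)=\|\varphi(z)\|^2_{V_{k,\eta}^{-1}}-\|\varphi(x^\star)\|^2_{V_{k,\eta}^{-1}}.$$
Suppose that $g_k(\eta)>0$ for both values of $k$ and all $\eta\in[0,1/17]$. By induction on the iteration, every agent then pulls $z$ throughout the last phase, whatever $\nu_a$, $\nu_b$ and $\alpha$ are.

**Step 2: The contribution of one pair.** Let $p=\max\{w_1,w_3\}$, $q=\min\{w_1,w_3\}$ and $\varepsilon=\operatorname{sign}(w_3-w_1)$.

The nonzero hidden coordinates of $\varphi(z)$ have $j=3$, where the entry of $V_{k,\eta}$ is at most $\lambda'+kv^2/4$. Those of $\varphi(x^\star)$ have $j=1$ and require $w_1>0$. In that case the neuron also fires on $x^+$ or $x^-$, so the entry is at least $\lambda'+kv^2/4$. The hidden coordinates thus contribute at least $\varepsilon A$ to $g_k(\eta)$, where
$$A=\frac{2v^2\,\mathbf 1\{q\le0<p\}}{\lambda'+kv^2/4}.$$

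For the output coordinates, let $Q(y)=\frac12\big((y+w_2)_+^2+(y-w_2)_+^2\big)$. Their contribution is exactly
$$\frac{2\varepsilon\,(p_+^2-q_+^2)}{2\lambda'+kQ(w_1)+k\eta\,(w_3)_+^2}.$$
Since $Q'(y)\ge2y_+$, we have $Q(p)-Q(q)\ge p_+^2-q_+^2$ and $Q(p)\ge p_+^2$. So the denominator equals $2\lambda'+kQ(p)+k\eta q_+^2$ when $\varepsilon=-1$, and is at most this value when $\varepsilon=1$. In both cases the contribution is at least $\varepsilon A'/(1+\eta\xi)$, where
$$A'=\frac{2(p_+^2-q_+^2)}{2\lambda'+kQ(p)},\qquad\xi=\frac{kq_+^2}{2\lambda'+kQ(p)}\in[0,1].$$
Indexing the pairs by $r$, we obtain
$$g_k(\eta)\ge S_k(\eta):=\sum_r\varepsilon_r\Big(A_r+\frac{A_r'}{1+\eta\xi_r}\Big).$$

**Step 3: Positivity for all $\eta$.** Condition on $(p,q,w_2,v)$ for every pair. The numbers $A_r,A_r',\xi_r\ge0$ are then fixed, and the signs $\varepsilon_r$ are independent and uniform. With probability at least $3/4$, some pair has $p>0$. Assume this, so that $\varsigma^2=\sum_r(A_r+A_r')^2>0$.

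We have $\mathbb ES_k(0)^2=\varsigma^2$ and $\mathbb ES_k(0)^4\le3\varsigma^4$. The Paley–Zygmund inequality and symmetry give
$$\Pr\big(S_k(0)>\varsigma/2\big)\ge3/32.$$
Expanding $1/(1+\eta\xi_r)$ as a geometric series gives
$$\sup_{0\le\eta\le1/17}|S_k(\eta)-S_k(0)|\le\sum_{j\ge1}17^{-j}\Big|\sum_r\varepsilon_rA_r'\xi_r^j\Big|.$$
The right side has $L^2$ norm at most $\varsigma/16$, so it exceeds $\varsigma/2$ with probability at most $1/64$. Hence the event
$$\mathcal E_k=\{S_k(\eta)>0\text{ for all }\eta\in[0,1/17]\}$$
has probability at least $5/64$.

Each $\mathcal E_k$ is increasing in the signs. Harris's inequality (Harris, 1960) states that two increasing events of independent signs are nonnegatively correlated. So $\mathcal E_{17s}$ and $\mathcal E_{17sN}$ occur together with probability at least $(5/64)^2$. Removing the conditioning gives probability at least $\frac34(5/64)^2>1/250$. On this event, each of the $N$ agents loses $1$ in each of the last $s=T/35$ iterations. ∎
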